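\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Py}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ltlf}{\mathrm{LTL}_f}
\newcommand{\gap}{\operatorname{gap}}
\allowdisplaybreaks

\title{Optimal Control of POMDPs with Finite Linear Temporal Logic Constraints in a Doubly Logarithmic Number of Solver Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
An agent with imperfect sensing may have to collect reward while meeting a temporal logic specification with a prescribed probability. Kalagarla et al.\ reduced this problem to $K$ calls to a solver for unconstrained partially observable Markov decision processes (POMDPs), with error of order $K^{-1/2}$. Bisection and cutting-plane methods make the error exponentially small in $K$. We give a reduction that converges doubly exponentially. Each call is made on a POMDP with one additional hidden bit and a short preliminary phase, which together store a random Lagrange multiplier in the agent's belief. With an exact solver, one call gives any desired accuracy. With a solver of tolerance $\eta$ and multipliers bounded by $B$, the error after $K$ calls is $O(\eta(B/\eta)^{2^{-K}})$, so $\log_2\log_2(B/\eta)+O(1)$ calls give error $O(\eta)$. We prove a matching lower bound for every $K$, and we extend both bounds to any fixed number of specifications. When the problem is strictly feasible, the constraints can be met with no violation.
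\end{abstract}

\section{Introduction}\label{sec:intro}

Partially observable Markov decision processes (POMDPs) describe agents that must act on noisy and incomplete measurements. Some goals of such an agent, like saving energy, are naturally written as rewards. Others, like visiting two sites in order without a collision, are better written in a language such as finite linear temporal logic ($\ltlf$)~\cite{degiacomo}. Together they lead to a constrained planning problem. Since mature solvers exist for unconstrained POMDPs~\cite{sarsop}, it is natural to ask how many times such a solver must be called to handle the constraint.

Kalagarla et al.~\cite{source} formulated this problem and solved it by the exponentiated gradient method. Their main guarantee \cite[Theorem~2]{source} is that $K$ calls to an exact solver give a Lagrangian error of at most $2B\sqrt{2\ln 2/K}$, where $B$ bounds the multiplier. Their later paper~\cite{journal} allows a second constraint, approximate solvers and several agents, and has the same rate. Column generation~\cite{walraven} is another scheme built on repeated unconstrained solves. Recent work treats related questions, including fully observed planning under logical constraints~\cite{xuan} and constrained learning under partial observability~\cite{zaccaria}.

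The fastest reductions we know of come from convex optimization. For one constraint, bisection on the multiplier reaches error $\epsilon$ in $O(\log(1/\epsilon))$ calls. For $m$ constraints, cutting-plane methods need $O(m\log(m/\epsilon))$ calls. Gladin et al.~\cite{gladin} develop this approach for constrained MDPs, and accuracy certificates~\cite{nor,inexact} recover a primal solution from the run, even with an inexact solver. All these methods submit one multiplier per call. For such methods the logarithmic dependence on $1/\epsilon$ cannot be improved~\cite{ny}.

In this paper, we pass that barrier by using the solver's ability to handle hidden state. We let the bonus for satisfying the specification depend on a hidden bit, about which the agent receives a few noisy hints before the task starts. The effective multiplier is the posterior mean of the bonus. With $n$ hints it takes $2^n$ values, so the returned policy contains a response to each of $2^n$ multipliers. The difficulty is that an approximate solver is accurate only on average, and may put all of its error on the multiplier that matters. We control this effect by fitting each new set of multipliers to a level set of the dual function.

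Several ingredients are borrowed. White and Kim~\cite{whitekim} identified the weights of a multi-objective problem with a belief over a hidden objective; see also~\cite{roijers} for sharing work between weights. Calvo-Fullana et al.~\cite{calvo} train one policy over a distribution of multipliers. Our hints are processed by the two-state probabilistic automaton in Rabin's paper~\cite{rabin}. We use shallow ellipsoidal cuts~\cite{gls}, certificates in the sense of~\cite{nor}, and nested hard instances in the manner of~\cite{ny}. To our knowledge, the doubly exponential rate and its matching lower bound are new. The paper makes the following contributions.
\begin{enumerate}
\item In the exact setting of~\cite{source}, one solver call and $n+2$ policy evaluations give error $B2^{-n-1}$ (Theorem~\ref{thm:one}). The POMDP in this call has twice the original number of states, plus $4n$.
\item For $m$ specifications and a solver of tolerance $\eta$, we obtain error $O_m\big(\eta(B/\eta)^{(m/(m+1))^K}\big)$ from $K$ calls (Theorem~\ref{thm:main}). For fixed $m$, error $O(\eta)$ thus takes $O(\log\log(B/\eta))$ calls. The solver tolerance and the number of evaluations are of the same order as for cutting-plane methods.
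\item This rate is optimal for every $K$, up to a factor depending only on $m$, among randomized black-box reductions that submit distributions of multipliers. For one specification, it remains optimal when the solver may also make decisions before the task starts (Theorem~\ref{thm:lower}).
\end{enumerate}
Like \cite[Theorem~2]{source}, these results count solver calls. Our calls are made on somewhat larger POMDPs, and we do not claim a bound on the running time of any particular solver.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^m$, $\Ball$ for its closed unit ball, $e_1,\dots,e_m$ for the standard basis and $\mathbf 1$ for their sum. We set $x^+=\max\{x,0\}$.

\subsection{Labeled POMDPs}

\paragraph{Model}
We use the model of~\cite{source}. A labeled POMDP $\mathscr M$ has finite sets $S$, $A$ and $O$ of states, actions and observations, an initial distribution, transition and observation kernels, and rewards $r_t(s,a)$. A labeling $\ell:S\to2^{AP}$ lists the atomic propositions that hold in each state. The process ends at a time $T$, which is either exogenous or a stopping time of the agent's information.

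\paragraph{Pure and Mixed Policies}
A pure policy $\pi$ maps each history of observations and actions to an action. A mixed policy $\mu$ is a finitely supported distribution on pure policies, sampled once at the start. Its reward
\[
\R(\mu)=\E_\mu\Big[\sum_{t=0}^T r_t(S_t,A_t)\Big]
\]
is linear in $\mu$. It is bounded under the following assumption.

\begin{assumption}\label{as:finite}
The rewards are uniformly bounded and $\sup_\pi\E_\pi[T]<\infty$.
\end{assumption}

\subsection{Specifications and Deterministic Finite Automata}

An $\ltlf$ formula is built from $AP$ with Boolean connectives and the temporal operators \emph{next} and \emph{until}. For example, the derived formula $\mathbf F p$ says that $p$ eventually holds. A run satisfies a formula if the word $\ell(S_0)\cdots\ell(S_T)$ does. We need only one fact: the words satisfying a formula are those accepted by some deterministic finite automaton (DFA)~\cite{degiacomo}.

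\section{Problem Formulation and Solution Strategy}

Given formulas $\varphi_1,\dots,\varphi_m$ and $\delta_1,\dots,\delta_m\in[0,1]$, put $g_i(\mu)=\Py_\mu(\varphi_i)-1+\delta_i$. We study the problem
\begin{equation}\tag{P1}\label{P1}
\R^*=\sup\{\R(\mu): g_i(\mu)\ge0,\ i=1,\dots,m\}.
\end{equation}
The problem of~\cite{source} is the case $m=1$.

\subsection{Constrained Product POMDP}

The product POMDP $\mathscr M^\times$ runs the $m$ automata alongside $\mathscr M$, without showing their states to the agent. Its state $X_t\in S^\times$ consists of $S_t$ and the automaton states reached on $\ell(S_0)\cdots\ell(S_{t-1})$. Let $r^f(x)\in\{0,1\}^m$ indicate which automata are in an accepting state. The two models have the same policies and rewards, and $\E_\mu[r^f_i(X_{T+1})]=\Py_\mu(\varphi_i)$ \cite[Theorem~1]{source}.

Fix $B>0$ and let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le B\}$. Define
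\begin{align*}
L(\mu,\lambda)&=\R(\mu)+\lambda\cdot g(\mu),\\
l_B^*&=\sup_\mu\min_{\lambda\in\Lambda}L(\mu,\lambda),\\
\gap(\mu)&=l_B^*-\min_{\lambda\in\Lambda}L(\mu,\lambda).
\end{align*}
The gap is the error bounded in \cite[Theorem~2]{source}. The next lemma relates it to \eqref{P1}. Part (i) is \cite[Lemma~1]{source}, and part (ii) is the usual constraint-tightening argument.

\begin{lemma}\label{lem:gap}
(i) If \eqref{P1} is feasible and $\gap(\bar\mu)\le\epsilon$, then $\R(\bar\mu)\ge\R^*-\epsilon$ and, for all $i$,
\[
\Py_{\bar\mu}(\varphi_i)\ge1-\delta_i-\frac{\sup_\mu\R(\mu)-\R^*+\epsilon}{B}.
\]
(ii) Suppose that some $\mu^\circ$ has $\min_i g_i(\mu^\circ)\ge\zeta>0$ and $\sup_\mu\R(\mu)-\R(\mu^\circ)\le\Delta$. Let $0<\epsilon\le\Delta$ and $B=4\Delta/\zeta$, and decrease every $\delta_i$ by $\epsilon\zeta/(2\Delta)$. If $\bar\mu$ has gap at most $\epsilon$ in the modified problem, then it is feasible for \eqref{P1} and $\R(\bar\mu)\ge\R^*-3\epsilon/2$.
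\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The dual function $f(\lambda)=\sup_\mu L(\mu,\lambda)$ is finite and convex on $\mathbb R^m$. Let $\lambda^*$ minimize it on $\Lambda$ and put $f^*=f(\lambda^*)$. By weak duality, $f^*\ge l_B^*$. We use a solver and an evaluator with tolerances of the kind considered in \cite[Assumption~3]{journal}.

\begin{assumption}\label{as:oracle}
Given an unconstrained POMDP, $\textsc{opt}$ returns a pure policy whose expected reward from the initial distribution is within $\eta$ of optimal. Given a pure policy $\pi$ of $\mathscr M$, $\textsc{eval}$ returns $\hat g\in[-1,1]^m$ with $\|\hat g-g(\pi)\|_\infty\le\eta/(2B)$.
\end{assumption}

The exact routines of~\cite{source} satisfy this for every $\eta\ge0$. A \emph{plain call} at $y$ applies $\textsc{opt}$ to $\mathscr M^\times$ with terminal bonus $y\cdot r^f(X_{T+1})$. It returns $\pi$ with $L(\pi,y)\ge f(y)-\eta$.

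\subsection{Lifted Product POMDP}

Let $c\in\mathbb R^m$, let $M$ be an invertible $m\times m$ matrix, and let $n\ge1$. The \emph{lifted POMDP} $\mathscr M[c,M,n]$ has two additional hidden variables, an index $J\in\{1,\dots,m\}$ and a sign $W\in\{-1,1\}$. Initially they are independent and uniform.

The process starts with a \emph{prelude} of $mn$ steps, indexed by pairs $(j,i)$ with $1\le j\le m$ and $1\le i\le n$, in lexicographic order. At step $(j,i)$, a fresh uniform sign $b_{ji}$ is shown to the agent. If $J=j$, then $W$ is overwritten by $b_{ji}$ with probability $1/2$. Actions in the prelude have no effect and earn nothing.

After the prelude, $J$ and $W$ stay fixed and hidden, and $\mathscr M^\times$ is run once with its own rewards and stopping rule. At the end the agent receives the bonus
\begin{equation}\label{eq:bonus}
(c+mWMe_J)\cdot r^f(X_{T+1}).
\end{equation}
A prelude state stores the step, $J$, $W$ and the last sign. The lifted POMDP therefore has $2m|S^\times|+4m^2n$ states and two new observations.

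Let $U_n$ be the set of odd multiples of $2^{-n}$ in $[-1,1]$. The \emph{grid} of the lifted POMDP is $Y=c+MU_n^m$. It has $N=2^{mn}$ points.

\begin{lemma}\label{lem:lift}
There is an explicit bijection between sign strings $b$ and points $y\in Y$ with the following property. Apply $\textsc{opt}$ to $\mathscr M[c,M,n]$, and let $\pi_y$ be the pure policy of $\mathscr M$ that the answer follows after the string corresponding to $y$. If $y\in Y\cap\Lambda$ and $\hat g=\textsc{eval}(\pi_y)$, then for all $\lambda\in\Lambda$,
\begin{equation}\label{eq:lift}
L(\pi_y,\lambda)\ge f(y)+\hat g\cdot(\lambda-y)-(N+1)\eta.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

The prelude is used only for planning. To execute $\pi_y$ on $\mathscr M$, one feeds the corresponding string to the returned policy and then continues with the real observations. The grid is never enumerated.

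\section{A Belief-Lifting Approach for Solving the Constrained POMDP}

We begin with $m=1$ and a single call, made on $\mathscr M[B/2,B/2,n]$. Its grid is $y_i=(i-\frac12)B/N$ for $1\le i\le N=2^n$. Write $\pi_i=\pi_{y_i}$ and $\hat g_i=\textsc{eval}(\pi_i)$. If $\hat g_1\ge0$, output $\pi_1$. Otherwise, if $\hat g_N<0$, output $\pi_N$. In the remaining case, use binary search to find $i$ with $\hat g_i<0\le\hat g_{i+1}$. Output the mixture of $\pi_i$ and $\pi_{i+1}$ under which these two estimates average to zero.

\begin{theorem}[One call]\label{thm:one}
Under Assumptions~\ref{as:finite} and~\ref{as:oracle}, this procedure makes one solver call and at most $n+2$ evaluations. Its output satisfies
\[
\gap(\bar\mu)\le B2^{-n-1}+(2^n+1)\eta.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

For $\eta=0$, one call thus replaces the order $(B/\epsilon)^2$ calls of \cite[Theorem~2]{source}. For $\eta>0$, the best choice of $n$ gives an error of order $\sqrt{B\eta}$, the geometric mean of the initial error and the tolerance. We would like to repeat this step.

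It is not enough to zoom in on the interval $[y_i,y_{i+1}]$. Where $f$ is flat, solver errors can move the sign change far from $\lambda^*$. We instead keep an ellipsoid $E=c+M\Ball$ that contains a level set of $f$, and whose central part lies in a comparable level set. Each solver call places a grid on $E$. The policies obtained from that call are then used to fit $E$ to a much lower level set.

For general $m$ and $0<\eta\le B/2$, set
\begin{gather*}
\theta=\frac m{m+1},\qquad \kappa=3000\,m^{9/2},\qquad \bar\eta=2\kappa^m\eta,\\
\epsilon_k=\bar\eta\,(B/\bar\eta)^{\theta^k},\qquad
n_k=\Big\lceil\log_2\frac{\kappa\,\epsilon_{k-1}}{2\epsilon_k}\Big\rceil .
\end{gather*}
If $\bar\eta\ge B$, our method returns the answer to one plain call at $0$. Otherwise $B=\epsilon_0>\epsilon_1>\cdots$, and it runs Algorithm~\ref{alg:main}.

The algorithm uses two geometric operations. The point $\textsc{round}(x)$ is $c'+M'u$, where $u$ is obtained by rounding each coordinate of $(M')^{-1}(x-c')$ to a nearest odd multiple of $2^{-n_k}$. For $a\neq0$, the operation $\textsc{cut}(a)$ sets $u=M^\top a/\|M^\top a\|$ and updates $(c,M)$ so that the new $E$ is the ellipsoid $c+ME_u$, where
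\begin{equation}\label{eq:cut}
E_u=\Big\{z:\|z\|^2+\frac{(u\cdot z+1)(u\cdot z-\frac1{2m})}{3m}\le1\Big\}.
\end{equation}

\begin{algorithm}[tb]
\caption{Lifted Level-Set Algorithm}\label{alg:main}
\begin{algorithmic}
\STATE Input: $\mathscr M^\times$, $B$, $\eta$, $K$
\STATE Initialize $D=\Lambda$, $c=\frac B{2m}\mathbf 1$, $M=2BI$
\FOR{phase $k=1,\dots,K$}
 \STATE $(c',M')\leftarrow(c,M)$
 \STATE Call $\textsc{opt}(\mathscr M[c',M',n_k])$, which defines the $\pi_y$
 \REPEAT
  \FOR{the $2m$ points $x=c\pm\frac1{4m}Me_j$, leaving this loop at the first cut,}
   \STATE $y\leftarrow\textsc{round}(x)$
   \IF{$y$ violates an inequality $a\cdot\lambda\le a_0$ of $D$}
    \STATE $\textsc{cut}(a)$
   \ELSE
    \STATE $\hat g\leftarrow\textsc{eval}(\pi_y)$
    \STATE Record $\pi_y$ and $\psi(\lambda)=\epsilon_k+\hat g\cdot(y-\lambda)$
    \STATE Add the inequality $\hat g\cdot(\lambda-y)\le2\epsilon_k$ to $D$
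    \STATE If $\|M^\top\hat g\|\ge16m\epsilon_k$, then $\textsc{cut}(\hat g)$
   \ENDIF
  \ENDFOR
 \UNTIL{a pass over the $2m$ points makes no cut}
\ENDFOR
\STATE Output: $\bar\mu=\sum_iw_i\pi_i$, with $w$ given by \eqref{LP}
\end{algorithmic}
\end{algorithm}

Let $(\pi_i,\psi_i)$ be the records from all phases. The output weights form a basic optimal solution of the linear program
\begin{equation}\tag{LP}\label{LP}
\begin{aligned}
\min_{w,\,\xi}\quad&\xi\\
\mathrm{s.t.}\quad&\textstyle\sum_iw_i\psi_i(\lambda)\le\xi,\quad\lambda\in\{0,Be_1,\dots,Be_m\},\\
&\textstyle\sum_iw_i=1,\quad w\ge0.
\end{aligned}
\end{equation}

\begin{theorem}[Doubly exponential convergence]\label{thm:main}
Let Assumptions~\ref{as:finite} and~\ref{as:oracle} hold with $0<\eta\le B/2$.

(i) For every $K\ge1$, the method makes at most $K$ solver calls and returns a mixture of at most $m+1$ pure policies with
\begin{equation}\label{eq:main}
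\gap(\bar\mu)\le46m\kappa^m\,\eta\,(B/\eta)^{\theta^K}.
\end{equation}
It makes at most $2m(K+24m^2\ln(B/\eta))$ evaluations. Each prelude has at most $\log_2(B/\eta)$ steps, and each bonus is at most $9m^{5/2}B$ in absolute value.

(ii) With one more phase, in which the policies $\pi_y$ are obtained by plain calls, the method attains $\gap(\bar\mu)\le46m\eta$ in a total of
\[
\frac{\ln\ln(B/\eta)}{\ln(1+1/m)}+O\big(m^4\ln(2m)\big)
\]
solver calls.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem does not require strict feasibility. When strict feasibility holds, we can combine it with Lemma~\ref{lem:gap}(ii). For one specification, $\log_2\log_2(4\Delta/(\zeta\epsilon))+O(1)$ calls of tolerance $\epsilon/46$ then give a mixture of at most two pure policies with
\[
\Py_{\bar\mu}(\varphi)\ge1-\delta,\qquad \R(\bar\mu)\ge\R^*-3\epsilon/2.
\]

\begin{remark}
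Constraints on cumulative rewards can be included after scaling them so that $|g_i|\le1$. The hidden coefficient in \eqref{eq:bonus} then multiplies the corresponding stage rewards, and the proofs of Theorems~\ref{thm:one} and~\ref{thm:main} are unchanged. The single-agent problem of~\cite{journal} is such a case, with $m=2$.
\end{remark}

\subsection{Fixed Stopping Time}

If $T$ is constant, the lifted POMDP has the constant horizon $T+mn$. Both theorems therefore apply directly with a finite-horizon solver. For $m=1$, every call in Theorem~\ref{thm:main} has at most $2|S^\times|+4\log_2(B/\eta)$ states and horizon at most $T+\log_2(B/\eta)$.

\subsection{Geometrically-distributed Time Horizon}

Suppose that $\mathscr M$ is time-invariant and $T$ is exogenous with $\Py[T=t]=(1-\gamma)\gamma^t$, where $0<\gamma<1$. A terminal bonus $y\cdot r^f(X_{T+1})$ has the same expectation as the $\gamma$-discounted sum of the stage rewards $(1-\gamma)y\cdot r^f(X_{t+1})$. Here $r^f(X_{t+1})$ is a function of $X_t$, because the automata are deterministic. A discounted solver can handle the prelude in either of two ways.

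First, the whole string $b$ can be included in the initial observation, with the same joint law of $(J,W,b)$ as at the end of the prelude. Adding a flag for time zero gives a discounted POMDP with $4m|S^\times|$ states and $(N+1)|O|$ observations. Lemma~\ref{lem:lift} and all error bounds are unchanged.

Second, to keep the observation set small, we can retain the prelude and discount it as well. This multiplies all values by $\gamma^{mn}$. Hence \eqref{eq:lift} holds with $N$ replaced by $2^{m'n}$, where $m'=m\log_2(2/\gamma)$. Taking $\theta=m'/(m'+1)$ and $\bar\eta=2\kappa^{m'}\eta$ restores the estimate \eqref{eq:budget} in the proof, and the rest of the argument gives $\gap(\bar\mu)\le23m\epsilon_K$. For fixed $m$ and $\gamma$, the number of calls is again $O(\log\log(B/\eta))$.

\section{Lower Bounds}

\subsection{Black-box Reductions}

We allow far more general calls than those used above. A \emph{query} is a finite nonempty menu of pairs $(\nu,\chi)$, where $\nu$ is a finitely supported distribution on $\mathbb R^m$ and $\chi\in\mathbb R$. An \emph{answer} selects one pair and gives a pure policy $\pi_\lambda$ for each $\lambda$ in the support of $\nu$. For a function $\phi$ on $\mathbb R^m$, let
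\[
V(\phi)=\max_{(\nu,\chi)}\big\{\chi+\E_{\lambda\sim\nu}\,\phi(\lambda)\big\}.
\]
The answer is \emph{$\eta$-accurate} if $\chi+\E_{\lambda\sim\nu}L(\pi_\lambda,\lambda)\ge V(f)-\eta$.

This covers a prelude of any finite size, with its own actions, observations and rewards, that sets a hidden bonus vector and is followed by one run of $\mathscr M^\times$. Each pure strategy for the prelude gives a menu entry. Its $\nu$ is the law of the posterior mean of the bonus vector, and its $\chi$ collects the terms that do not depend on the policies $\pi_\lambda$.

A query is \emph{passive} if its menu has one entry, and \emph{plain} if in addition $\nu$ is a point mass. Our algorithms use passive queries. The algorithm of~\cite{source}, bisection and cutting-plane methods use plain ones.

A \emph{black-box reduction} chooses queries adaptively and outputs a mixture of policies contained in the answers. It may learn the exact values of $\R$ and $g$ for all these policies at no cost, and it has no other access to the model.

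\begin{theorem}[Optimality]\label{thm:lower}
Let $K\ge1$.

(i) Let $0<\eta\le B$. Consider a randomized black-box reduction with $K$ queries, which are arbitrary if $m=1$ and passive if $m\ge2$. There are a feasible instance with $T=1$ and a rule giving $\eta$-accurate answers such that, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
\gap(\bar\mu)\ge\frac{\eta}{4\cdot16^m}\,(B/\eta)^{\theta^K}.
\end{equation}

(ii) Let $m=1$. For every deterministic black-box reduction with $K$ plain queries, there are such an instance and exact answers for which $\gap(\bar\mu)\ge B8^{-K}/4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Discussion}

The bounds \eqref{eq:main} and \eqref{eq:lower} differ by a factor that does not depend on $K$, $B$ or $\eta$. For fixed $m$, the optimal number of calls for gap $46m\eta$ in this model is therefore
\[
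\frac{\ln\ln(B/\eta)}{\ln(1+1/m)}\pm O_m(1).
\]
Part (ii) is the classical logarithmic barrier, stated for our problem. It shows that our rate cannot be obtained by a better deterministic update of a single multiplier.

The constants in Theorem~\ref{thm:main} are large and have not been optimized, so its advantage over bisection is asymptotic. At moderate accuracy, Theorem~\ref{thm:one} gives the better numerical bound. Theorem~\ref{thm:lower} does not cover methods that inspect the model or run it several times within a call. For $m\ge2$, we leave open whether general menus can improve the exponent $\theta$.

\section{Conclusions}

We showed that a POMDP solver can respond to many Lagrange multipliers in one call when the multiplier is stored in the belief. For planning under a fixed number of $\ltlf$ constraints, this lowers the number of calls from polynomial in the inverse accuracy, or logarithmic with cutting planes, to doubly logarithmic. The solver tolerance stays proportional to the target error, and the state space grows by a constant factor plus a logarithmic term. The resulting tradeoff between calls, tolerance and error is optimal for the black-box reductions we defined. Its effect on the running time of specific solvers remains to be studied.

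\appendices

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

(i) Let $v=\max_i(-g_i(\bar\mu))^+$. Then $\min_\Lambda L(\bar\mu,\cdot)=\R(\bar\mu)-Bv$. The same identity applied to feasible policies gives $l_B^*\ge\R^*$. Hence
\begin{equation}\label{eq:penalty}
\R(\bar\mu)-Bv\ge\R^*-\epsilon,
\end{equation}
and both claims follow.

(ii) Put $s=\epsilon\zeta/(2\Delta)\le\zeta/2$. Let $\R_s^*$ be the optimal value of the modified problem, and let $v=\max_i(s-g_i(\bar\mu))^+$. Mix $\bar\mu$ with $\mu^\circ$, giving the latter weight $v/(v+\zeta-s)\le2v/\zeta$. The result is feasible for the modified problem, so $\R_s^*\ge\R(\bar\mu)-2\Delta v/\zeta$. Inequality \eqref{eq:penalty} for that problem now gives $(B-2\Delta/\zeta)v\le\epsilon$, that is, $v\le s$. Thus $g_i(\bar\mu)\ge0$ for all $i$.

Any policy feasible for \eqref{P1} becomes feasible for the modified problem when mixed with weight $s/\zeta$ on $\mu^\circ$. Therefore $\R_s^*\ge\R^*-s\Delta/\zeta=\R^*-\epsilon/2$. Since $\R(\bar\mu)\ge\R_s^*-\epsilon$, the proof is complete.

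\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

The string $b$ is uniform and independent of $J$. Given $b$ and $J=j$, the mean of $W$ starts at $0$, and step $(j,i)$ replaces it by its average with $b_{ji}$. At the end of the prelude it equals
\[
u_j(b)=\sum_{i=1}^n2^{\,i-n-1}b_{ji}.
\]
The map $b\mapsto u(b)$ is a bijection onto $U_n^m$. Averaging over $J$ gives
\[
\E[c+mWMe_J\mid b]=c+Mu(b)=:y(b),
\]
which is the required bijection onto $Y$.

A pure policy of the lifted POMDP determines a family $(\pi_y)_{y\in Y}$, and every family of pure policies arises in this way. Given $b$, the run of $\mathscr M^\times$ is independent of $(J,W)$. The value of the policy is therefore
\[
\frac1N\sum_{y\in Y}\Big(L(\pi_y,y)+y\cdot(\mathbf 1-\delta)\Big),
\]
where $\delta=(\delta_1,\dots,\delta_m)$. The terms can be maximized separately, so Assumption~\ref{as:oracle} yields
\[
\frac1N\sum_{y\in Y}\big(f(y)-L(\pi_y,y)\big)\le\eta.
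\]
Every summand is nonnegative and hence at most $N\eta$. Finally, $L(\pi_y,\lambda)=L(\pi_y,y)+g(\pi_y)\cdot(\lambda-y)$. For $y,\lambda\in\Lambda$ we have $\|\lambda-y\|_1\le2B$, so replacing $g(\pi_y)$ by $\hat g$ changes this expression by at most $\eta$. This proves \eqref{eq:lift}.

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

The binary search keeps a lower index with a negative estimate and an upper index with a nonnegative one. It needs no monotonicity, and it uses at most $n$ evaluations besides $\hat g_1$ and $\hat g_N$.

Let $w$ be the output weights. By \eqref{eq:lift} and $f(y_j)\ge l_B^*$, it suffices to show that
\[
\sum_jw_j\hat g_j(\lambda-y_j)\ge-\frac B{2N}\quad\text{for all }\lambda\in[0,B].
\]
In the first two cases, this follows from $|\hat g_j|\le1$ and $y_1=B-y_N=B/(2N)$. In the third case, $w_i\hat g_i+w_{i+1}\hat g_{i+1}=0$, so the sum equals
\[
-w_{i+1}\hat g_{i+1}\frac BN=-\frac{|\hat g_i|\,\hat g_{i+1}}{|\hat g_i|+\hat g_{i+1}}\cdot\frac BN\ge-\frac B{2N}.
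\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\bar\eta\ge B$, the plain call at $0$ returns $\pi$ with $L(\pi,\lambda)\ge f(0)-\eta-B$ on $\Lambda$. Its gap is at most $2B\le23m\bar\eta$, which implies \eqref{eq:main}. In Steps 1--6 we assume $\bar\eta<B$.

Put $\rho=1/(8m^{3/2})$ and $\Lambda(h)=\{\lambda\in\Lambda:f(\lambda)\le f^*+h\}$. Let $(c_k,M_k)$ be the value of $(c,M)$ at the end of phase $k$, with $k=0$ denoting the initial value. We prove by induction that throughout phase $k$,
\begin{equation}\label{eq:I1}
\Lambda(\epsilon_k)\subseteq D\subseteq E,
\end{equation}
and that at its end,
\begin{equation}\label{eq:I2}
c_k+\rho M_k\Ball\subseteq\Lambda(23m\epsilon_k).
\end{equation}
Initially $D=\Lambda\subseteq E$. The ball $c_0+\rho M_0\Ball$ has radius at most $B/(4m)$, so it lies in $[0,B/m]^m\subseteq\Lambda$. Since $\|g\|_\infty\le1$, we have $f\le f^*+2B$ on $\Lambda$. Thus \eqref{eq:I2} holds for $k=0$.

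\emph{Step 1: The records are valid.}
We have $2^{n_k}\le\kappa\epsilon_{k-1}/\epsilon_k$. Also $(\epsilon_{k-1}/\epsilon_k)^m=\epsilon_k/\bar\eta$, because $m(1-\theta)=\theta$. The grid size in phase $k$ therefore satisfies
\begin{equation}\label{eq:budget}
N_k=2^{mn_k}\le\frac{\kappa^m\epsilon_k}{\bar\eta}=\frac{\epsilon_k}{2\eta}.
\end{equation}
In particular, $(N_k+1)\eta\le\epsilon_k$ and $mn_k\le\log_2(B/\eta)$.

A policy $\pi_y$ is used only when $y\in D$. Since $D$ never grows, this $y$ lies in $\Lambda\cap(c_{k-1}+M_{k-1}\Ball)$. By the definition of $\textsc{round}$, it is then a point of the grid. Lemma~\ref{lem:lift} shows that every record satisfies
\begin{equation}\label{eq:record}
f(\lambda)\ge L(\pi_y,\lambda)\ge f(y)-\psi(\lambda),\qquad\lambda\in\Lambda.
\end{equation}
For a record of phase $j\le k$ and $\lambda\in\Lambda(\epsilon_k)$, it follows that
\[
\hat g\cdot(\lambda-y)\le f(\lambda)-f(y)+\epsilon_j\le2\epsilon_j .
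\]
This is the first inclusion in \eqref{eq:I1}. In particular $D$ is nonempty, so any violated inequality of $D$ has $a\ne0$.

\emph{Step 2: The grid is fine enough throughout the phase.}
Suppose that \eqref{eq:I1} currently holds, and let $\alpha=\epsilon_k/(23m\epsilon_{k-1})\le1$. By convexity and \eqref{eq:I2} for $k-1$,
\[
(1-\alpha)\lambda^*+\alpha(c_{k-1}+\rho M_{k-1}\Ball)\subseteq\Lambda(\epsilon_k)\subseteq E.
\]
Taking half-differences of pairs of points in the outer two sets gives
\begin{equation}\label{eq:thick}
\alpha\rho M_{k-1}\Ball\subseteq M\Ball.
\end{equation}
Rounding moves a point by an element of $\sqrt m\,2^{-n_k}M_{k-1}\Ball$. Using $2^{n_k}\ge1500m^{9/2}\epsilon_{k-1}/\epsilon_k$ and $\rho^2=1/(64m^3)$, we obtain
\begin{equation}\label{eq:round}
\|M^{-1}(y-x)\|\le\frac{\sqrt m\,2^{-n_k}}{\alpha\rho}\le\frac{23}{1500m^3\rho}\le\rho.
\end{equation}
Consequently,
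\begin{equation}\label{eq:near}
\|M^{-1}(y-c)\|\le\frac1{4m}+\rho\le\frac3{8m}.
\end{equation}

\emph{Step 3: Each cut keeps $D$ inside $E$.}
Consider an operation $\textsc{cut}(a)$. Every $\lambda$ in the current set $D$ satisfies
\[
a\cdot(\lambda-y)\le\frac{\|M^\top a\|}{8m}.
\]
Indeed, if $y$ violates an inequality with normal $a$, the left side is negative. If $a=\hat g$, the left side is at most $2\epsilon_k$ and $\|M^\top a\|\ge16m\epsilon_k$.

Put $z=M^{-1}(\lambda-c)\in\Ball$ and $u=M^\top a/\|M^\top a\|$. The last display and \eqref{eq:near} give $-1\le u\cdot z\le1/(2m)$. The product in \eqref{eq:cut} is then nonpositive, so $z\in E_u$. This preserves the second inclusion in \eqref{eq:I1}.

\emph{Step 4: There are few cuts.}
Let $s=1/(3m)$ and $q=1/(2m)$, and choose coordinates with $u=e_1$. Completing the square shows that $E_u$ is given by
\[
(1+s)\Big(z_1+\frac{s(1-q)}{2(1+s)}\Big)^2+\sum_{j\ge2}z_j^2\le\omega,
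\]
where
\[
\omega=1+sq+\frac{s^2(1-q)^2}{4(1+s)}\le1+sq+\frac{s^2}4.
\]
The squared ratio of the volumes of $E_u$ and $\Ball$ is $\omega^m/(1+s)$. Its logarithm is at most
\[
m\Big(sq+\frac{s^2}4\Big)-s+\frac{s^2}2\le-\frac s2+\frac{3ms^2}4=-\frac1{12m}.
\]
Each cut thus multiplies the volume of $E$ by at most $e^{-1/(24m)}$.

The argument for \eqref{eq:thick}, with $0$ in place of $k-1$, gives
\[
M\Ball\supseteq\frac{\rho\epsilon_k}{23mB}M_0\Ball\supseteq\frac\eta BM_0\Ball.
\]
Here we used $\epsilon_k\ge\bar\eta\ge184m^{5/2}\eta$. Hence all phases together make at most $24m^2\ln(B/\eta)$ cuts, and every phase ends. Each pass ends with a cut or ends a phase, and uses at most $2m$ evaluations. This proves the bound on evaluations.

\emph{Step 5: The last pass restores \eqref{eq:I2}.}
The last pass of phase $k$ makes $2m$ records, each with $\|M_k^\top\hat g\|<16m\epsilon_k$. By \eqref{eq:near}, $\|M_k^{-1}(\lambda-y)\|\le11/8$ for $\lambda\in c_k+M_k\Ball$. Each of these records therefore satisfies
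\begin{equation}\label{eq:flat}
\psi\le\epsilon_k+22m\epsilon_k\le23m\epsilon_k\quad\text{on }c_k+M_k\Ball.
\end{equation}
This ellipsoid contains $\lambda^*$. Taking $\lambda=\lambda^*$ in \eqref{eq:record} shows that all $2m$ points $y$ lie in the convex set $\Lambda(23m\epsilon_k)$.

For any unit vector $u$, one of the test points has $u\cdot M_k^{-1}(x-c_k)\ge1/(4m\sqrt m)=2\rho$. By \eqref{eq:round}, its rounding has $u\cdot M_k^{-1}(y-c_k)\ge\rho$. By separation, the convex hull of the $2m$ points $y$ contains $c_k+\rho M_k\Ball$. This proves \eqref{eq:I2} and completes the induction.

Since $c_k\pm\rho M_ke_j\in\Lambda$, we also have $\|c_k\|_1\le B$ and $\|M_ke_j\|_1\le B/\rho$. The bonus \eqref{eq:bonus} is thus at most $B+mB/\rho\le9m^{5/2}B$ in absolute value.

\emph{Step 6: The output.}
Let $\lambda\in\Lambda$. If $\lambda$ is outside the final set $D$, it violates the inequality of some record, and that record has $\psi_i(\lambda)<0$. Otherwise $\lambda\in c_K+M_K\Ball$, and \eqref{eq:flat} applies. In both cases $\min_i\psi_i(\lambda)\le23m\epsilon_K$.

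The $\psi_i$ are affine, and $\Lambda$ is the convex hull of $0,Be_1,\dots,Be_m$. By the minimax theorem for matrix games, the value of \eqref{LP} is
\[
\min_w\max_{\lambda\in\Lambda}\sum_iw_i\psi_i(\lambda)=\max_{\lambda\in\Lambda}\min_i\psi_i(\lambda)\le23m\epsilon_K .
\]
The program has $m+2$ constraints besides $w\ge0$ and one free variable, so a basic solution has at most $m+1$ positive weights. Averaging \eqref{eq:record} with these weights and using $f(y)\ge l_B^*$ gives
\[
L(\bar\mu,\lambda)\ge l_B^*-23m\epsilon_K\quad\text{for all }\lambda\in\Lambda.
\]
Since $\epsilon_K\le2\kappa^m\eta(B/\eta)^{\theta^K}$, part (i) follows.

\emph{Step 7: Part (ii).}
If $\bar\eta<B$, run
\[
K=\Big\lceil\frac{\ln\log_2(B/\eta)}{\ln(1+1/m)}\Big\rceil
\]
phases. If $\bar\eta\ge B$, perform only the initialization and set $K=0$. In both cases $2\eta\le\epsilon_K\le2\bar\eta$.

Run one more phase with $\epsilon_{K+1}$ redefined as $2\eta$ and with $n_{K+1}$ given by the same formula as before. Omit the lifted call, and obtain each required $\pi_y$ by a plain call at $y$. The solver and the evaluator each contribute an error of at most $\eta$, so \eqref{eq:record} holds, and with it the first inclusion in \eqref{eq:I1}. Steps 2, 3, 5 and 6 apply unchanged and give $\gap(\bar\mu)\le46m\eta$.

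By \eqref{eq:thick} and the volume estimate in Step 4, the number of cuts in this phase is at most
\[
24m^2\ln\frac{23m\epsilon_K}{2\eta\rho}\le24m^2\ln\frac{46m\kappa^m}{\rho}=O(m^3\ln(2m)).
\]
Each pass uses at most $2m$ plain calls, which gives the stated total.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: Instances from affine functions.}
Take any finite family of functions $\lambda\mapsto R_a+\lambda\cdot g_a$ with $\|g_a\|_\infty\le1/2$. Build a POMDP with $T=1$, a single observation and one action $a$ for each function. At time $0$, action $a$ earns $R_a$ and leads from an unlabeled initial state to a state in $\{0,1\}^m$. The coordinates of this state are independent, and the $i$th has mean $1/2+g_{a,i}$. Proposition $p_i$ holds when that coordinate is $1$. There is no reward at time $1$.

With $\varphi_i=\mathbf Fp_i$ and $\delta_i=1/2$, the Lagrangian of action $a$ is the given function, and $f$ is the maximum of the family. We describe instances by such families from now on.

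\emph{Step 2: Nested cones.}
Let $h_0,\dots,h_K>0$ satisfy
\begin{equation}\label{eq:h}
h_0\le B/(4m),\qquad h_k\le h_{k-1}/6.
\end{equation}
Put $\sigma_k=2^{-k-1}$, $d_k=h_k/\sigma_k$ and $\beta_k=\frac38\sum_{j<k}h_j$. Let $z_0=\frac B{2m}\mathbf 1$, and let $z_1,\dots,z_K$ satisfy
\begin{equation}\label{eq:z}
\|z_k-z_{k-1}\|_\infty\le d_{k-1}/4.
\end{equation}
Define
\begin{gather*}
\phi_k(\lambda)=\beta_k+\sigma_k\|\lambda-z_k\|_\infty,\\
f_k=\max_{j\le k}\phi_j,\qquad \bar f_k=\max\{f_k,\beta_k+h_k\}.
\end{gather*}
The actions of \emph{level $k$} are the $2m$ affine pieces of $\phi_k$. The instance consists of levels $0,\dots,K$ and one \emph{special} action with reward $\beta_K+h_K$ and $g=0$. It is feasible, $f=\bar f_K$, and $l_B^*\ge\beta_K+h_K$.

By \eqref{eq:z} and the triangle inequality,
\[
\phi_k\le\tfrac12\phi_{k-1}+\tfrac12(\beta_{k-1}+h_{k-1})\le\bar f_{k-1}.
\]
By \eqref{eq:h}, we also have $\beta_k+h_k\le\beta_{k-1}+h_{k-1}$. Hence $\bar f_k\le\bar f_{k-1}$, and
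\begin{equation}\label{eq:sandwich}
f_k\le f\le\bar f_k,\qquad0\le k\le K.
\end{equation}

Since $d_k\le d_{k-1}/3$, we have $\|z_K-z_j\|_\infty\le\frac38d_j$ for $j<K$. Thus $z_K\in[0,B/m]^m\subseteq\Lambda$, and $\phi_j(z_K)\le\beta_{j+1}\le\beta_K$ for $j<K$. A mixture that avoids the special action therefore has $L(\bar\mu,z_K)\le f_K(z_K)=\beta_K$, so that
\begin{equation}\label{eq:miss}
\gap(\bar\mu)\ge h_K.
\end{equation}

\emph{Step 3: Restricted answers.}
The \emph{restricted answer} to the $k$th query is its optimal answer among those using only levels $0,\dots,k$, with ties broken in a fixed order. It has value $V(f_k)$, where $V$ belongs to that query. By \eqref{eq:sandwich}, its error in the full instance is at most
\[
\Gamma_k=V(\bar f_k)-V(f_k)\ge0.
\]
Draw each $z_k$ uniformly from the cube \eqref{eq:z}, and run the reduction on the restricted answers. Its $k$th query depends only on its random seed and on $z_1,\dots,z_{k-1}$. Conditionally on these, we claim that
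\begin{equation}\label{eq:loss}
\E\,\Gamma_k\le h_k\,(8h_k/h_{k-1})^m.
\end{equation}

Consider first a passive query. The difference $\bar f_k(\lambda)-f_k(\lambda)$ is at most $h_k$, and it vanishes unless $\|\lambda-z_k\|_\infty<d_k$. For fixed $\lambda$, this event has probability at most $(4d_k/d_{k-1})^m=(8h_k/h_{k-1})^m$. Averaging over $\lambda\sim\nu$ proves \eqref{eq:loss}.

Now let $m=1$ and consider an arbitrary query. Write $d=d_k$ and
\[
f^z(\lambda)=\max\{f_{k-1}(\lambda),\ \beta_k+\sigma_k|\lambda-z|\},
\]
and let $\Phi(z)=V(f^z)$. The functional $V$ is monotone and convex, and it is $1$-Lipschitz for the supremum norm. In particular, $\Phi$ is $\sigma_k$-Lipschitz. The identity $\frac12(|x-d|+|x+d|)=\max\{|x|,d\}$ implies
\[
\bar f_k\le\tfrac12\big(f^{z_k-d}+f^{z_k+d}\big).
\]
Setting $\Psi(z)=\Phi(z)-\Phi(z-d)$, we obtain
\[
\Gamma_k\le\tfrac12\big(\Psi(z_k+d)-\Psi(z_k)\big).
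\]
Let $[z_-,z_+]$ be the range of $z_k$, which has length $d_{k-1}/2$. Since $|\Psi|\le\sigma_kd=h_k$,
\begin{align*}
\E\,\Gamma_k&\le\frac1{d_{k-1}}\Big(\int_{z_+}^{z_++d}\Psi-\int_{z_-}^{z_-+d}\Psi\Big)\\
&\le\frac{2h_kd_k}{d_{k-1}}=\frac{4h_k^2}{h_{k-1}}.
\end{align*}
This proves \eqref{eq:loss} in the second case.

\emph{Step 4: Part (i).}
Let $x_k=(B/\eta)^{\theta^k}$. If $x_K<12^m$, the right side of \eqref{eq:lower} is less than $\eta$. In that case take two actions with $g=0$ and rewards $0$ and $\eta$, and always give the best answer that uses only the first action. These answers are $\eta$-accurate, and the output has gap $\eta$.

Suppose now that $x_K\ge12^m$, and set
\[
h_k=\frac{2^{k-K}\eta\,x_k}{4\cdot16^m}.
\]
Then $h_0\le B/(4m)$ and $h_k/h_{k-1}=2x_k^{-1/m}\le1/6$, so \eqref{eq:h} holds. By \eqref{eq:loss},
\[
\E\,\Gamma_k\le16^mh_k/x_k=2^{k-K}\eta/4.
\]
Markov's inequality and a union bound show that, with probability greater than $1/2$, we have $\Gamma_k\le\eta$ for all $k\le K$. Fix $z_1,\dots,z_K$ for which this event has probability at least $1/2$ over the seed.

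On this instance, answer the $k$th query with the restricted answer if it is $\eta$-accurate, and with an optimal answer otherwise. This rule is always $\eta$-accurate. On the event above, it gives only restricted answers, so the output avoids the special action. Inequality \eqref{eq:miss} then gives \eqref{eq:lower}.

\emph{Step 5: Part (ii).}
Take $h_k=B8^{-k}/4$, so that \eqref{eq:h} holds and $d_k=d_{k-1}/4$. When the reduction submits its $k$th multiplier $\lambda_k$, choose $z_k\in\{z_{k-1}-d_k,\,z_{k-1}+d_k\}$ with $|\lambda_k-z_k|\ge d_k$. Then $\bar f_k(\lambda_k)=f_k(\lambda_k)$, so by \eqref{eq:sandwich} the restricted answer is exact in the final instance. Inequality \eqref{eq:miss} gives $\gap(\bar\mu)\ge B8^{-K}/4$.

\end{document}
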